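# Diagonal Dominance Is Unavoidable: Worst-Case Limits of Kernels and Random Features for Dynamic Time Warping

Claude

*Autonomous unpublished manuscript*

## Abstract

Much work has tried to carry the accuracy of nearest-neighbor classification under Dynamic Time Warping (DTW) over to positive definite (p.d.) kernels and vector embeddings. Global alignment kernels yield diagonally dominant Gram matrices, and Random Warping Series were designed to avoid this with a small number of random features. We prove that, in the worst case, every kernel faces the same obstacle.

Consider two classes of integer-valued series of length at most $L$, with DTW distance at most $r$ within a class and at least $W>r$ between classes. One example per class then makes the nearest-neighbor rule perfect. For $r\ge64$ and $Wr^2\le L^{1-\epsilon}$, we show that the best worst-case margin of a data-independent kernel is $L^{-\Theta(r)}$, and that linear separation takes $L^{\Theta(r)}$ data-independent features. Up to the constant in the exponent, nothing improves on the kernel that only tests whether the DTW distance is zero. Lower bounds of order $L^{\Omega(r)}$ also hold for statistical query learners and for feature maps fitted to the data using at most $(L/Wr^2)^{1-\epsilon}$ bits. For real-valued series under absolute cost, a ratio $W/r>4L$ guarantees a constant margin, whereas a ratio of $o(L/\log^3L)$ does not guarantee even an inverse polynomial one.

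## 1 Introduction

The nearest-neighbor classifier under DTW (1NN-DTW) has long been the reference method for time-series classification (Sakoe and Chiba, 1978; Bagnall et al., 2017). It gives no vector representation, however, and substituting DTW into a standard kernel does not give a p.d. function. One line of research restores positive definiteness by summing over all alignments (Cuturi et al., 2007; Cuturi, 2011; Marteau and Gibet, 2015). The resulting Gram matrices tend to be diagonally dominant: the entries that carry class information are tiny compared with the diagonal.

A second line uses DTW distances to reference series as features. Kate (2016) takes the references from the training set. Random Warping Series (RWS) replace them by short synthetic series (Wu et al., 2018a,b). This gives a p.d. kernel whose random features converge uniformly, and it matches or outperforms 1NN-DTW on many benchmarks. The convergence theorem compares the features with their own limiting kernel, so it leaves open the question behind both lines of work. *When DTW separates the classes, is there a kernel or an embedding that is guaranteed to separate them too?*

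For other distances the answer is yes. Under Euclidean distance, a constant ratio above one between the between-class and within-class distances gives a constant margin for a Gaussian kernel. Under edit distance on binary strings, the $\ell_1$ embedding of Ostrovsky and Rabani (2007), followed by a Laplace kernel, does the same at ratio $L^{o(1)}$.

Existing negative results do not settle the question for DTW. Limits of linear embeddings are known for abstract concept classes (Ben-David et al., 2002; Forster, 2002; Kamath et al., 2020) and for purpose-built similarities and spaces (Balcan et al., 2008; Ashlagi et al., 2026). Braverman et al. (2019) showed that approximating DTW within a factor $\alpha$ takes $\tilde\Theta(L/\alpha)$ bits of one-way communication, which leaves room for embeddings of polynomial dimension. Wang (2026) and Boneh et al. (2026) prove conditional running-time lower bounds by encoding Boolean predicates in DTW. Their encodings compare a left family of strings with a right family. A clustered data set requires control of all pairs in a single family.

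In this paper we answer the question in the negative and determine the size of the gap. We construct data sets of $N\ge(L/Wr^2)^{\Omega(r)}$ series over $\{0,1,2\}$, with DTW distance at most $r$ within each class and at least $W$ between classes. Every series is a time-warped copy of one periodic signal with $O(r)$ samples missing. For every p.d. kernel fixed in advance, the expected class signal in *all* off-diagonal entries of the Gram matrix together is at most the expected trace. For every fixed map with $o(\sqrt N)$ features, the best linear predictor has asymptotically the same hinge loss as the zero predictor. In particular, for any polynomial number of features there is a constant $r$ at which the map fails, even if the classes are $L^{0.99}$ apart. In contrast, the DTW distance to a single training example separates the classes.

These lower bounds are unconditional. We extend them to learned feature maps with short descriptions and to statistical query algorithms. For integer-valued series with $r\ge 64$ and $Wr^2\le L^{1-\epsilon}$, we match the margin and dimension bounds up to the constant in the exponent.

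## 2 DTW, Clustered Classes and Kernels

We first recall DTW and define the classification problems that we study. We then specify how kernels and embeddings are evaluated.

**Time Series Alignment.** Let $\mathcal X$ be the set of nonempty real series of length at most $L$. An alignment of $x,x'\in\mathcal X$ is a path of cells from $(1,1)$ to $(|x|,|x'|)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. It has at most $2L-1$ cells. Cell $(i,j)$ costs $\tau(x(i),x'(j))$, and $\mathrm{DTW}(x,x')$ is the least total cost of an alignment. Unless stated otherwise, $\tau(u,v)$ may be either the absolute cost $|u-v|$ or the squared cost $(u-v)^2$.

The *shape* $\mathrm{sh}(x)$ is obtained by collapsing each run of equal values to one sample. Two series are at DTW distance zero exactly when they have the same shape.

**Definition 1.** Let $W>r\ge0$. A data set $\mathcal D=\{(x_i,y_i)\}_{i=1}^N$ with $x_i\in\mathcal X$ and $y_i\in\{\pm1\}$ is *$(r,W)$-clustered* if $\mathrm{DTW}(x_i,x_j)\le r$ whenever $y_i=y_j$, and $\mathrm{DTW}(x_i,x_j)\ge W$ whenever $y_i\ne y_j$.

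Given any one example from each class of such a data set, 1NN-DTW makes no error.

**Kernels and Feature Maps.** A p.d. kernel $k$ is *normalized* if $k(x,x)\le1$ for all $x$. We write $\|\cdot\|_k$ for the norm of its reproducing kernel Hilbert space. A normalized kernel achieves *margin* $1/\beta$ on $\mathcal D$ if some $f$ with $\|f\|_k\le\beta$ has $y_if(x_i)\ge1$ for all $i$. The hinge loss of a function $f$, and the best hinge loss of a feature map $T:\mathcal X\to\mathbb R^R$, are

$$
\ell(f,\mathcal D)=\frac1N\sum_{i=1}^N\big(1-y_if(x_i)\big)_+,\qquad
\ell^*(T,\mathcal D)=\inf_{w\in\mathbb R^R}\ell\big(\langle w,T(\cdot)\rangle,\mathcal D\big).
$$

Linear separation gives $\ell^*=0$, and the zero predictor has loss $1$. A bias term counts as one feature. RWS is the map $T(x)=R^{-1/2}(\mathrm{DTW}(x,\omega_j))_{j=1}^R$ with random series $\omega_j$.

Every nonnegative convex loss equal to $1$ at zero dominates $(1-cz)_+$ for some $c$. A lower bound on $\ell^*$ therefore applies to all such losses, including the squared and logistic losses.

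**Statistical Queries.** A statistical query algorithm (Kearns, 1998) accesses $\mathcal D$ only by asking for the average of a function $\psi:\mathcal X\times\{\pm1\}\to[-1,1]$ over the data. Each answer may be off by a tolerance $\eta$. The model includes gradient training of an arbitrary network when per-example gradients are bounded and their averages are known only up to this tolerance.

## 3 Clustered Time Series That Defeat Every Kernel

Our main result is one distribution over clustered data sets that is hard for all of these methods.

**Theorem 1.** *Let $64\le r<W$ be integers with $\Lambda:=L/(Wr^2)\ge1$. There is a random data set $\mathcal D$ of*

$$N\ge(64\Lambda)^{r/192}$$

*series over $\{0,1,2\}$, all of one length at most $L$, such that every outcome is $(r,W)$-clustered. With probability at least $1-4/N$, both classes have at least $N/4$ members. Moreover, the following hold.*

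*(a) (Kernels.) For every p.d. kernel $k$,*

$$\Big|\,\mathbb E\sum_{i\ne j}y_iy_j\,k(x_i,x_j)\Big|\le\mathbb E\sum_ik(x_i,x_i).\tag{1}$$

*If $k$ is normalized, then $\mathbb E\inf_{\|f\|_k\le\beta}\ell(f,\mathcal D)\ge1-\beta\sqrt{2/N}$ for every $\beta>0$.*

*(b) (Features.) For every $T:\mathcal X\to\mathbb R^R$,*

$$\mathbb E\,\ell^*(T,\mathcal D)\ge1-9\,(R^2/N)^{1/3}.$$

*(c) (Learned features.) For every family $\mathcal F$ of at most $2^B$ maps $\mathcal X\to\mathbb R^R$ and every $\gamma\in(0,1]$,*

$$\mathbb E\min_{T\in\mathcal F}\ell^*(T,\mathcal D)\ge1-\frac{B}{\Lambda^{1-\gamma}}-13\Big(\frac{R^2}{\Lambda^{\gamma r/192}}\Big)^{1/3}.$$

*(d) (Statistical queries.) Queries can be answered within tolerance $\eta$ so that any algorithm making $q$ of them outputs a classifier of accuracy above $(1+\eta)/2$ on $\mathcal D$ with probability at most $3(q+1)/(N\eta^2)$.*

By conditioning, $k$, $T$ and $\mathcal F$ may also be random, provided that they are independent of $\mathcal D$. Part (b) thus covers RWS with any distribution of random series, of any length. Part (c) covers tuning that distribution on the data, or any other way of fitting $B$ bits of the feature map.

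The proof has two ingredients. We first show that DTW can evaluate an inner product modulo 2 between any two series in one family. We then choose a random subfamily in which this inner product tells whether two labels agree, although the series themselves are pairwise independent.

### 3.1 Computing an Inner Product with DTW

For $v\in\{0,1,2\}$, let $\bar v$ denote a *long run* of $W$ copies of $v$, and let $\dot v$ denote a single *short sample*. Consider series built from these that contain at least one long run. A *reduction* of such a series is a shape obtained by deleting some of its short samples, possibly none.

**Lemma 1.** *(i) If two such series have the same shape after a total of $c$ short samples are deleted, their DTW distance is at most $4c$. (ii) If they have no common reduction, their DTW distance is at least $W$.*

The proof is in Appendix 6.1. The use of long runs to force matches appears in Braverman et al. (2019) and Wang (2026). Boneh et al. (2026) store data in the run lengths of a periodic shape, which creates many parallel zero-cost alignments. We use the offset between such alignments as a counter.

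Define five *tokens*,

$$\mathsf A=012,\qquad\mathsf B=102,\qquad\mathsf C=02,\qquad\mathsf D=12,\qquad\mathsf E=0102 .$$

Each ends with its only $2$, so a concatenation of tokens is parsed uniquely from left to right. Table 1 lists the building blocks.

**Table 1:** Building blocks and all of their reductions.

| Block | Series | Reductions |
|---|---|---|
| $P_0$ | $\bar0\,\dot1\,\bar2\,\bar1\,\bar0\,\bar2$ | $\mathsf{AB},\ \mathsf{CB}$ |
| $P_1$ | $\bar0\,\bar1\,\bar2\,\dot1\,\bar0\,\bar2$ | $\mathsf{AB},\ \mathsf{AC}$ |
| $F$ | $\bar0\,\dot1\,\dot2\,\bar0\,\bar2$ | $\mathsf{AC},\ \mathsf{CC},\ \mathsf E,\ \mathsf C$ |
| $G$ | $\dot0\,\bar1\,\dot2\,\bar1\,\bar0\,\bar2$ | $\mathsf{AB},\ \mathsf{DB},\ \mathsf E,\ \mathsf B$ |
| $K$ | $\bar0\,\bar2\,\bar1\,\bar0\,\bar2$ | $\mathsf{CB}$ |

Each block ends with $\bar2$, and each of its reductions begins with $0$ or $1$. Hence the reductions of a concatenation of blocks are the concatenations of their reductions.

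Put $Q=FG$ and $P_*=\dot0\,\dot1\,\dot2\,\dot1\,\dot0\,\dot2$. We call $P_0,P_1,P_*,Q,K$ *pieces*. The first three are warpings of one period $\mathsf{AB}$. The piece $Q$ is a warping of two periods with one sample missing. As we show below, it must align with one period when it faces $P_0$, and with two periods when it faces $P_1$.

Fix integers $n\ge s\ge1$, and let $\mathcal S\subseteq\mathbb F_2^n$ be the set of vectors with exactly $s$ ones. For $a\in\mathcal S$ and $b\in\mathbb F_2^n$, the series $x(a,b)$ consists of $2n$ *slots* followed by an ending. The slots are indexed by $(i,c)\in\{1,\dots,n\}\times\{0,1\}$ in lexicographic order, and

$$
\text{slot }(i,c)=\begin{cases}
P_1^{\,2s+1}&\text{if }c\ne b_i,\\
P_0^{\,2s+1}&\text{if }c=b_i\text{ and }a_i=0,\\
P_0^{\,s}\,Q\,P_0^{\,s}&\text{if }c=b_i\text{ and }a_i=1.
\end{cases}
$$

The ending is $P_sP_{s-1}\cdots P_1\,K\,P_*^{\,s}$, with numerical subscripts read modulo 2. Every $x(a,b)$ has length

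$$2n(2s+1)(5W+1)+s(7W+10)+5W\le60\,nsW.\tag{2}$$

**Proposition 1.** *Let $x=x(a,b)$ and $x'=x(a',b')$. If $\langle a+a',b+b'\rangle=0$ in $\mathbb F_2$, then $\mathrm{DTW}(x,x')\le64s$. Otherwise $\mathrm{DTW}(x,x')\ge W$.*

*Proof.* Call two words *comparable* if one is a prefix of the other. Call two concatenations $U,V$ of blocks *locked at cost $c$* if both of the following hold:

- deleting $c$ short samples in total gives them the same shape;
- whenever a reduction of $U$ is comparable with a reduction of $V$, the two are equal.

If $(U,V)$ and $(U',V')$ are locked, then so is $(UU',VV')$, and the costs add. Indeed, if $uu'$ and $vv'$ are comparable, then so are $u$ and $v$. Thus $u=v$, and the same argument gives $u'=v'$.

*Step 1: four locked pairs.*

1. $(P_c,P_{c'})$ is locked at cost $0$ for $c,c'\in\{0,1\}$. Both have shape $\mathsf{AB}$, and all their reductions have two tokens.
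2. $(Q,P_0)$ is locked at cost $5$, with common reduction $\mathsf{CB}$. A reduction of $Q$ comparable with $\mathsf{AB}$ or $\mathsf{CB}$ has first token $\mathsf A$ or $\mathsf C$ and second token $\mathsf B$. This forces $F$ to reduce to $\mathsf C$ and $G$ to reduce to $\mathsf B$.
3. $(Q,P_1P_1)$ is locked at cost $1$, with common reduction $\mathsf{ACAB}$. Every reduction of $P_1P_1$ has four tokens, of which the first and third are $\mathsf A$. This forces $F$ to reduce to $\mathsf{AC}$ and $G$ to reduce to $\mathsf{AB}$.
4. $(Q,Q)$ is locked at cost $0$. The only distinct comparable reductions of $F$ are $\mathsf C$ and $\mathsf{CC}$, and no reduction of $G$ begins with $\mathsf C$. Comparable reductions of $Q$ therefore agree on $F$. They also agree on $G$, whose reductions have distinct first tokens.

*Step 2: the counter.* Scan $x$ and $x'$ from the left, and stop as soon as either current piece is $K$. If one current piece is $Q$ and the other is $P_1$, remove $Q$ from its series and two pieces from the other. Otherwise remove one piece from each. Let $\Delta$ be the number of pieces removed from $x'$ minus the number removed from $x$.

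Each series contains $s$ copies of $Q$. A copy in $x$ changes $\Delta$ by $0$ or $+1$, and a copy in $x'$ changes it by $0$ or $-1$. When the current piece of $x$ is $Q$, we therefore have $-s\le\Delta\le s-1$. This $Q$ is the center of a slot $(i,b_i)$ with $a_i=1$. Hence the current piece of $x'$ and its successor both lie in slot $(i,b_i)$ of $x'$. That slot consists entirely of copies of $P_1$ if $b_i'\ne b_i$, and it contains no $P_1$ otherwise. The same holds with $x$ and $x'$ exchanged.

By induction, every step removes one of the four locked pairs, in one of its two orders, and no step skips a $Q$ or a $K$. When the scan stops, $|\Delta|\le s$, so both current pieces lie in the endings and every $Q$ has been removed. The removed prefixes are locked, and

$$\Delta=\sum_{i:\,b_i\ne b_i'}(a_i-a_i')\equiv\langle a+a',b+b'\rangle\pmod2 .$$

With $d=|\Delta|$, the two remainders are, in some order,

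$$K\,P_*^{\,s}\qquad\text{and}\qquad P_dP_{d-1}\cdots P_1\,K\,P_*^{\,s}.$$

*Step 3: the parity test.* Suppose that $d$ is odd, so that $P_d=P_1$. A common reduction of $x$ and $x'$ would begin both with $u\,\mathsf C$ and with $v\,\mathsf A$, where $u$ and $v$ are reductions of the removed prefixes. These prefixes are locked, so $u=v$, which is a contradiction. Lemma 1(ii) gives $\mathrm{DTW}(x,x')\ge W$.

Suppose that $d$ is even. If $d=0$, the remainders coincide. If $d\ge2$, both reduce to

$$\mathsf{CB}\,(\mathsf{AB})^{d-1}\,\mathsf{CB}\,(\mathsf{AB})^{s-d}.$$

In the first remainder, delete the first $\dot1$ of the $d$-th copy of $P_*$. In the second, delete the short sample of $P_d=P_0$ and the last $d$ copies of $P_*$. This takes $6d+2$ deletions.

Each of the $2s$ copies of $Q$ either costs at most $5$ and leaves $\Delta$ unchanged, or costs $1$ and changes $\Delta$ by one. The total number of deletions is thus at most $7\cdot2s+2\le16s$. Lemma 1(i) completes the proof. ∎

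Two common variants of DTW leave this gap intact. First, all the series have the same histogram of values, so z-normalization multiplies all distances by one common factor. Second, applying Lemma 1(i) separately to each removed pair and to the remainders gives an alignment within $O(sW)$ of the diagonal. The proposition therefore also holds under a Sakoe–Chiba band of that width or more.

### 3.2 Construction of the Data Set

Let $s$ be the largest odd integer not exceeding $r/64$, and let $n=\lfloor L/(60sW)\rfloor$. Then $s\ge r/192$. Since $L/(60sW)=\Lambda r^2/(60s)\ge68\Lambda s$, we have

$$n\ge64\Lambda s,\qquad N:=|\mathcal S|=\binom ns\ge(n/s)^s\ge(64\Lambda)^{r/192}.\tag{3}$$

By (2), every $x(a,b)$ lies in $\mathcal X$. Algorithm 1 selects one series for each $a\in\mathcal S$. It adapts the key distribution scheme of Blom (1984), in which a secret symmetric matrix lets any two users compute a common value.

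> **Algorithm 1** A random clustered data set
>
> **Input:** $n,s,W$. **Output:** $\mathcal D=\{(x_a,y_a)\}_{a\in\mathcal S}$.
>
> 1. Draw a symmetric matrix $S\in\mathbb F_2^{n\times n}$ and a vector $\theta\in\mathbb F_2^n$, uniformly and independently.
> 2. For each $a\in\mathcal S$, set $b_a=\theta+Sa$, $\ x_a=x(a,b_a)$ and $y_a=(-1)^{\sum_iS_{ii}a_i}$.

Over $\mathbb F_2$, symmetry gives $\langle v,Sv\rangle=\sum_iS_{ii}v_i$. Taking $v=a+a'$, we obtain

$$y_ay_{a'}=(-1)^{\langle a+a',\,b_a+b_{a'}\rangle}.\tag{4}$$

By Proposition 1, every outcome is $(r,W)$-clustered. The labels are pairwise uncorrelated, so their average has second moment $1/N$. Chebyshev's inequality gives the class sizes claimed in Theorem 1.

For nonempty $\mathcal A\subseteq\mathcal S$, let $\mathcal D_{\mathcal A}$ be the part of $\mathcal D$ indexed by $\mathcal A$. We write $\hat{\mathbb E}$ for the average over $\mathcal D_{\mathcal A}$, and $\mathbb E_0$ for expectation over a uniform pair $(a,b)\in\mathcal A\times\mathbb F_2^n$. A function of series is regarded as a function of $(a,b)$ through $x(a,b)$.

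**Lemma 2.** *Let $\Phi$ map $\mathcal A\times\mathbb F_2^n$ to a real Hilbert space, and put $\Phi_a=\Phi(a,b_a)$. Then*

$$\Big|\,\mathbb E\sum_{a\ne a'}y_ay_{a'}\langle\Phi_a,\Phi_{a'}\rangle\Big|\le\mathbb E\sum_a\|\Phi_a\|^2,\tag{5}$$

*where the sums range over $\mathcal A$. Moreover,*

$$\mathbb E\big\|\hat{\mathbb E}[y\Phi]\big\|^2\le\frac{2\,\mathbb E_0\|\Phi\|^2}{|\mathcal A|},\qquad
\mathbb E\big\|\hat{\mathbb E}\Phi-\mathbb E_0\Phi\big\|^2\le\frac{\mathbb E_0\|\Phi\|^2}{|\mathcal A|}.\tag{6}$$

*Proof.* We first show that $Sv$ is uniform for every $v\ne0$. Choose $i$ with $v_i=1$, and fix all entries outside row and column $i$. For $j\ne i$, the entry $S_{ji}$ makes $(Sv)_j$ a fresh uniform bit. The entry $S_{ii}$ then does the same for $(Sv)_i$.

Now $b_a$ is uniform given $S$, and $b_a+b_{a'}=S(a+a')$. Hence $b_a$ and $b_{a'}$ are independent and uniform for $a\ne a'$. This gives the second inequality in (6).

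Define the Fourier coefficients $c_a(\xi)=2^{-n}\sum_b(-1)^{\langle\xi,b\rangle}\Phi(a,b)$. By (4) and pairwise independence,

$$\mathbb E\big[y_ay_{a'}\langle\Phi_a,\Phi_{a'}\rangle\big]=\big\langle c_a(a+a'),\,c_{a'}(a+a')\big\rangle\qquad(a\ne a').$$

Since $|\langle u,v\rangle|\le(\|u\|^2+\|v\|^2)/2$, the left side of (5) is at most

$$\sum_a\sum_{a'\ne a}\|c_a(a+a')\|^2\le\sum_a\sum_\xi\|c_a(\xi)\|^2=\sum_a\mathbb E\|\Phi_a\|^2,$$

where the last step is Parseval's identity. Adding the diagonal terms gives the first inequality in (6). ∎

### 3.3 Diagonal Dominance and Statistical Queries

*Proof of Theorem 1(a).* Write $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$ with $\Phi(x)=k(x,\cdot)$. Then (1) is (5) with $\mathcal A=\mathcal S$. If $\|f\|_k\le\beta$, then

$$\ell(f,\mathcal D)\ge1-\hat{\mathbb E}[yf]\ge1-\beta\,\|\hat{\mathbb E}[y\Phi]\|.$$

For normalized $k$, inequality (6) bounds the expectation of the last norm by $\sqrt{2/N}$. ∎

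The similarity that equals $1$ when $\mathrm{DTW}\le r$ and $-1$ otherwise makes the left side of (1) equal to $N(N-1)$, while its trace is $N$. Positive definiteness alone thus costs a factor of $N-1$ in class signal relative to the diagonal.

Part (a) has to be stated in terms of margin. On the finite set of ternary series, the function $\mathbf 1[x=x']+\delta\,\mathbf 1[\mathrm{DTW}(x,x')\le r]$ is p.d. for small enough $\delta>0$, and it reproduces the decisions of 1NN-DTW on clustered data. Inequality (1) shows that, on our data sets, a kernel can keep this signal only at a scale far below its diagonal.

*Proof of Theorem 1(d).* We use the standard adversary argument (Blum et al., 1994; Feldman, 2017). Write a query as $\psi(x,y)=g(x)+yf(x)$, so that $g^2+f^2\le1$ pointwise. By (6), with $\mathcal A=\mathcal S$,

$$\big(\mathbb E(\hat{\mathbb E}\psi-\mathbb E_0g)^2\big)^{1/2}\le\sqrt{\mathbb E_0g^2/N}+\sqrt{2\,\mathbb E_0f^2/N}\le\sqrt{3/N}.$$

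Answer $\mathbb E_0g$ whenever this is within the tolerance, and answer exactly otherwise.

Fix the algorithm's random bits, and consider the run in which every answer is $\mathbb E_0g$. Its $q$ queries and its output $h$ do not depend on $\mathcal D$. Add the query $y\,h(x)$, for which $g=0$. By Chebyshev's inequality, except with probability $3(q+1)/(N\eta^2)$, all $q+1$ averages are within $\eta$ of their values $\mathbb E_0g$. In that event this run is the actual run, and $h$ has accuracy at most $(1+\eta)/2$. ∎

### 3.4 Fixed and Learned Features

Part (b) places no bound on the features or on the weights, so it does not follow from part (a). It is the case $\mathcal A=\mathcal S$ of the next lemma, which is proved in Appendix 6.2.

**Lemma 3.** *For every $T:\mathcal X\to\mathbb R^R$ and every nonempty $\mathcal A\subseteq\mathcal S$, we have $\mathbb E\,\ell^*(T,\mathcal D_{\mathcal A})\ge1-9(R^2/|\mathcal A|)^{1/3}$.*

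A union bound would extend this only to $B=O(\log N)$ learned bits. To go further, we show that each random bit of a suitable parametrization influences few examples. We use the following inequality of Finner (1992), in the manner of Gavinsky et al. (2015). If $Y_1,\dots,Y_J\ge0$ are functions of independent random variables, and each variable is used by at most $\kappa\ge1$ of the functions, then

$$\mathbb E\prod_jY_j^{1/\kappa}\le\prod_j(\mathbb EY_j)^{1/\kappa}.\tag{7}$$

*Proof of Theorem 1(c).* Let $\mathbf 1$ be the all-ones vector, and put $Z=S+\theta\mathbf 1^\top+\mathbf 1\theta^\top$. The bits $Z_{ij}$ with $i\le j$ and the bits $\theta_i$ are independent and uniform. We have $Z_{ii}=S_{ii}$, and since $s$ is odd,

$$b_a=Za+\langle\theta,a\rangle\mathbf 1 .$$

Thus $(x_a,y_a)$ depends only on those bits $Z_{ij}$ and $\theta_i$ that have an index in the support of $a$.

Let $m=\lceil s\Lambda^\gamma\rceil$ and $p=2m/n$. By (3), we have $m\le n$ and $p\le\Lambda^{\gamma-1}$. Also $\binom ms\ge\Lambda^{\gamma r/192}$. For each of the $J=\binom nm$ sets $I\subseteq\{1,\dots,n\}$ of size $m$, let $\mathcal A(I)$ consist of the vectors of $\mathcal S$ supported in $I$. Define

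$$g(T)=1-\ell^*(T,\mathcal D),\qquad g_I(T)=1-\ell^*(T,\mathcal D_{\mathcal A(I)})\in[0,1].$$

The loss of a fixed predictor on $\mathcal D$ is the average of its losses on the sets $\mathcal D_{\mathcal A(I)}$. Hence $g(T)\le J^{-1}\sum_Ig_I(T)$. By Lemma 3,

$$\mathbb E\,g_I(T)\le\mu:=9\big(R^2/\Lambda^{\gamma r/192}\big)^{1/3}.$$

Each random bit has at most two indices, so it is used by at most $pJ$ of the functions $g_I(T)$. Apply (7) with $\kappa=pJ$ and $Y_I=2^{g_I(T)}\le1+g_I(T)$. This gives $\mathbb E\,2^{g(T)/p}\le(1+\mu)^{1/p}$. By Jensen's inequality,

$$\mathbb E\max_{T\in\mathcal F}g(T)\le p\log_2\sum_{T\in\mathcal F}\mathbb E\,2^{g(T)/p}\le pB+\frac{\mu}{\ln2}.$$

Since $9/\ln2<13$, the claim follows. ∎

For constant $r$ and $W$ we have $\Lambda=\Theta(L)$, and the dependence on $B$ is nearly optimal. With $B=L^{1-2\gamma}$ learned bits, separation still requires $L^{\Omega(\gamma r)}$ features. With $O(L)$ bits, the map can store one training series $x_1$, and the two features $(\mathrm{DTW}(x,x_1),1)$ separate the classes.

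## 4 Matching Upper Bounds

The *shape kernel* $k_0(x,x')=\mathbf 1[\mathrm{sh}(x)=\mathrm{sh}(x')]$ treats series at any positive DTW distance as orthogonal, so it can only memorize shapes. We show that it nevertheless attains the orders in Theorem 1(a) and (b). The tools are a count of nearby shapes, as in Braverman et al. (2019), and a randomly shifted grid, as in Driemel and Silvestri (2017).

**Lemma 4.** *Let $x_0\in\mathcal X$ be integer-valued, and let $\rho\ge0$ be an integer. The integer-valued series $x\in\mathcal X$ with $\mathrm{DTW}(x,x_0)\le\rho$ have at most $(4L)^{3\rho}$ distinct shapes.*

The proof is in Appendix 6.3.

**Theorem 2.** *(a) On every $(r,W)$-clustered set of integer-valued series, $k_0$ achieves margin $1/\beta$ with $\beta^2=2(4L)^{3r}$. Let $T$ assign an independent uniform vector in $\{\pm1\}^R$ to each shape. If $R\ge2(4L)^{3r}+\log_2(1/\delta)$, then $T$ linearly separates the set with probability at least $1-\delta$.*

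*(b) Under the absolute cost, there is a normalized kernel, depending only on $L$ and $W$, that achieves margin $1/\beta$ with $\beta^2=8(4L)^{3\lfloor4Lr/W\rfloor}$ on every $(r,W)$-clustered set of real-valued series.*

*Proof.* (a) By Lemma 4, the data have $V\le2(4L)^{3r}$ shapes, and no shape occurs in both classes. Let $f$ equal the label on these shapes and zero elsewhere. Then $\|f\|_{k_0}^2=V$.

A subspace of dimension $j$ contains at most $2^j$ sign vectors. The $V$ feature vectors are therefore linearly independent with probability at least $1-2^{V-R}$, and independent vectors can be separated under any labeling.

(b) Put $h=W/(2L)$ and $\rho=\lfloor4Lr/W\rfloor$. For $\zeta$ uniform in $[0,1)$, let $[x]_\zeta=\lfloor x/h+\zeta\rfloor$ coordinatewise, and define

$$k(x,x')=\mathbb E_\zeta\,k_0([x]_\zeta,[x']_\zeta).$$

If $[x]_\zeta$ and $[x']_\zeta$ have the same shape, then $\mathrm{DTW}(x,x')<2Lh=W$. The two classes thus never share a rounded shape.

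Fix a representative of each nonempty class. For real $u,v$, we have $\mathbb E_\zeta|\lfloor u+\zeta\rfloor-\lfloor v+\zeta\rfloor|=|u-v|$. After rounding, a data series therefore has expected DTW distance at most $r/h$ from its representative. By Markov's inequality, this integer distance is at most $\rho$ with probability at least $1/2$.

For each $\zeta$, consider the rounded data series that are within distance $\rho$ of their rounded representative. Let $g_\zeta$ equal the label on their shapes and zero elsewhere. By Lemma 4, its support has size at most $2(4L)^{3\rho}$. For each $i$, the value $y_i\,g_\zeta(\mathrm{sh}([x_i]_\zeta))$ is never negative, and it equals $1$ with probability at least $1/2$. Hence $f(x)=2\,\mathbb E_\zeta\,g_\zeta(\mathrm{sh}([x]_\zeta))$ satisfies $y_if(x_i)\ge1$, and

$$\|f\|_k^2\le4\,\mathbb E_\zeta\|g_\zeta\|_2^2\le8(4L)^{3\rho}.\qquad∎$$

**Corollary 1.** *(i) Fix $\epsilon>0$. Let $L$ be large, and let $64\le r<W$ be integers with $Wr^2\le L^{1-\epsilon}$. Over all $(r,W)$-clustered sets of integer-valued series, the best margin that one normalized kernel guarantees is $L^{-\Theta(r)}$. The least dimension of a data-independent random feature map that separates each such set with probability at least $1/2$ is $L^{\Theta(r)}$. The implied constants depend only on $\epsilon$.*

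*(ii) Consider real-valued series under the absolute cost. If $W>4Lr$, one normalized kernel guarantees margin $1/\sqrt8$. For every $1<\alpha\le2^{-19}L$, there are $r$ and $W\ge\alpha r$ for which no normalized kernel guarantees a margin better than $\exp(-\Omega((L/\alpha)^{1/3}))$.*

*Proof.* The positive statements follow from Theorem 2. By Theorem 1(a), a guaranteed margin of $1/\beta$ requires $\beta^2\ge N/2$. By Theorem 1(b), separation with probability $1/2$ requires $9(R^2/N)^{1/3}\ge1/2$. In (i) we have $N\ge L^{\epsilon r/192}$. In (ii), take $r=\lfloor(L/2\alpha)^{1/3}\rfloor\ge64$ and $W=\lceil\alpha r\rceil$. Then $\Lambda\ge1$ and $N\ge2^{r/32}$. ∎

Part (ii) locates, up to a factor of order $\log^3L$, the separation ratio at which a kernel can guarantee an inverse polynomial margin. For DTW that ratio is nearly linear in the length of the series.

## 5 Conclusions and Future Work

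We have shown that classes which 1NN-DTW learns from two examples can force every data-independent kernel to be diagonally dominant, and every data-independent embedding to have dimension $L^{\Omega(r)}$. In the range of Corollary 1(i), memorizing shapes is optimal up to the constant in the exponent. These are worst-case statements, and they are consistent with the empirical success of RWS. They show that an explanation of that success must use more about the data than the separation of its classes under DTW.

Several questions remain open: i) closing the gap between the powers $1/3$ and $1$ of $L/\alpha$ in Corollary 1(ii) and Theorem 2(b); ii) deciding whether Theorem 1(b) extends from convex losses to a constant misclassification rate; and iii) finding natural conditions on the data under which short random series provably match references taken from the training set.

## 6 Appendix

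### 6.1 Proof of Lemma 1

Under either ground cost, two distinct values in $\{0,1,2\}$ have cost between $1$ and $4$.

(i) The shortened series have an alignment of cost zero. Reinsert the deleted samples one at a time. Suppose that a sample is inserted after position $i$, and let $(i,j)$ be the last cell that uses this position. Add one cell right after it, pairing the new sample with position $j$ of the other series. A sample inserted at the start is paired with the first sample of the other series. Each insertion yields a valid alignment and adds at most $4$ to the cost.

(ii) Suppose that some alignment costs less than $W$. The $W$ samples of a long run occupy at least $W$ distinct cells, so one of these cells has cost zero. Keep every run that meets a zero-cost cell, and delete the others, which are all short samples.

List the zero-cost cells in order, and write down the common value in each. Every kept run of the first series contributes one or more consecutive entries to this list, in the order of the runs. The same holds for the second series. The shape of the list is therefore a reduction of both series. ∎

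### 6.2 Proof of Lemma 3

The argument follows the comparison of first and second moments in Forster (2002), with a reweighting of rows in place of radial isotropic position. The leverage score of a row of a matrix is the squared norm of that row in an orthonormal basis of the column space. We use the following result.

**Fact** (Cohen et al., 2015, Lemma 1). *For every real matrix with $R$ columns and every $\nu>0$, the rows can be multiplied by weights in $[0,1]$, at most $R/\nu$ of which differ from $1$, so that every leverage score of the new matrix is at most $\nu$.*

Let $M=|\mathcal A|$ and $\delta=(R^2/M)^{1/3}$. We may assume that $\delta<1$. Put $U=\mathcal A\times\mathbb F_2^n$ and $\lambda=\sqrt{R/\delta}$. Apply the Fact to the matrix with rows $T(u)$, $u\in U$, taking $\nu=\lambda^2/|U|$. We obtain weights $t(u)\in[0,1]$ with $\mathbb E_0\mathbf 1[t<1]\le\delta$.

Choose a basis of the space of functions $u\mapsto t(u)\langle w,T(u)\rangle$ that is orthonormal under $\mathbb E_0$, and collect it in a vector-valued map $\Psi$. Then

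$$\mathbb E_0\Psi\Psi^\top=I,\qquad\mathbb E_0\|\Psi\|^2\le R,\qquad\|\Psi(u)\|\le\lambda\quad\text{for all }u\in U.$$

By convexity, $(1-tz)_+\le(1-z)_++\mathbf 1[t<1]$ for $t\in[0,1]$. Since $1-(1-z)_+=\min(z,1)$, it follows that

$$1-\ell^*(T,\mathcal D_{\mathcal A})\le\hat{\mathbb E}\,\mathbf 1[t<1]+\sup_v\Gamma(v),\qquad
\Gamma(v):=\hat{\mathbb E}\min\big(y\langle v,\Psi\rangle,1\big).\tag{8}$$

The first term on the right has expectation at most $\delta$, because each $b_a$ is uniform.

Define $X_1=\|\hat{\mathbb E}[y\Psi]\|$ and $X_2=\|\hat{\mathbb E}\Psi\Psi^\top-I\|_F$. Apply (6) to $\Psi$ and to $\Psi\Psi^\top$, using $\mathbb E_0\|\Psi\|^4\le\lambda^2R$. This gives

$$\mathbb EX_1\le\sqrt{2R/M},\qquad\mathbb EX_2\le\lambda\sqrt{R/M}.\tag{9}$$

We bound $\Gamma$ in two ways. First, $\Gamma(v)\le\|v\|X_1$. Second, for $v\ne0$,

$$\hat{\mathbb E}|\langle v,\Psi\rangle|\ge\frac{\hat{\mathbb E}\langle v,\Psi\rangle^2}{\lambda\|v\|}\ge\frac{(1-X_2)\|v\|}{\lambda}.$$

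Together with $\min(z,1)\le1+(z-|z|)/2$, this yields

$$\Gamma(v)\le1-\frac{\|v\|}{2\lambda}\,(1-X_2-\lambda X_1).$$

If $\lambda X_1+X_2\le1/2$, the second bound gives $\Gamma(v)\le0$ for $\|v\|\ge4\lambda$, and the first gives $\Gamma(v)\le4\lambda X_1$ for all other $v$. If $\lambda X_1+X_2>1/2$, then $\Gamma(v)\le1<2(\lambda X_1+X_2)$. In both cases,

$$\sup_v\Gamma(v)\le4\lambda X_1+2X_2 .$$

By (8) and (9),

$$1-\mathbb E\,\ell^*(T,\mathcal D_{\mathcal A})\le\delta+(4\sqrt2+2)\frac{R}{\sqrt{\delta M}}\le9\delta,$$

since $R/\sqrt{\delta M}=\delta$. ∎

### 6.3 Proof of Lemma 4

On integers the squared cost is at least the absolute cost, so it suffices to treat the latter. List the cells of an alignment of $x$ and $x_0$ of cost at most $\rho$. Merge consecutive zero-cost cells that use the same position of $x_0$. The values of $x$ along the resulting list still have shape $\mathrm{sh}(x)$.

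A position of $x_0$ that lies in $c$ cells of nonzero cost now lies in at most $2c+1$ cells. The values of $x_0$ along the list therefore arise from $x_0$ by at most $2\rho$ duplications of samples. This leaves at most $(L+1)^{2\rho}$ possibilities.

The differences between the two series along the list form an integer vector of length at most $2L-1$ and of $\ell_1$ norm at most $\rho$. Such a vector is a sum of $\rho$ vectors, each of which is zero or a signed unit vector. This leaves at most $(4L)^\rho$ possibilities.

These two choices determine $\mathrm{sh}(x)$, so there are at most $(4L)^{3\rho}$ shapes. ∎
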